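# A Sharp Spacing Threshold for Doubly Exponential Convergence of the Alternating Two-Step BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step BFGS method passes a curve through three iterates. We ask whether the spacing of the interpolation nodes affects the order of convergence. Let the nodes be separated by the $\beta$-th power of the step length, and let two-step and single-step updates alternate. We study a safeguarded Wolfe line search method of this kind, in which self-scaling is absent or is applied only above a fixed threshold. For $0\le\beta<1/2$, its R-order is at least $(3/2-\beta)^{1/(n+2)}$, from any start, on every uniformly convex $C^2$ function of $n$ variables whose Hessian is Lipschitz at the minimizer. For $n\ge2$, some runs on a quadratic have R-order at most $(1+\sqrt{2-4\beta})^{1/n}$, so the worst-case order is $1+\Theta(1/n)$ for fixed $\beta<1/2$. For $\beta\ge1/2$, the R-order is one on an open set of starting data for a quadratic in two variables. The same happens for the scaled method of Biglari, Ebadian and Foroutan, and for unit spacing without alternation.

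**Mathematics Subject Classification.** 90C53, 65K05.

**Keywords.** Multi-step quasi-Newton methods, BFGS method, R-order of convergence, centripetal parametrization, self-scaling.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ has gradient $g$ and Hessian $G$. A quasi-Newton method keeps a positive definite matrix $B_k=H_k^{-1}$ and takes the step $x_{k+1}=x_k+\alpha_kp_k$, where $p_k=-H_kg_k$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength satisfies the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\sigma_0\alpha_kg_k^Tp_k,\qquad |g_{k+1}^Tp_k|\le\sigma_1|g_k^Tp_k|,\tag{1.1}$$
with $0<\sigma_0<\frac12<\sigma_1<1$. For a run that converges at least R-linearly to $x^*$, the R-order [15] is
$$\omega=\liminf_{k\to\infty}\big(-\ln\|x_k-x^*\|\big)^{1/k}.$$
We put $\omega=\infty$ if the run terminates. When $\omega>1$, the error decays doubly exponentially.

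Ford and Moghrabi [6,7] replaced the pair $(s_k,y_k)$ in the BFGS update by derivatives of curves through the latest iterates and gradients. In [8] they alternated such updates with ordinary ones. Biglari, Ebadian and Foroutan [3] added the one-sided scaling of Al-Baali [1], and stated global and superlinear convergence theorems. Their method computes the interpolation nodes from the steps, and uses equally spaced nodes only as a fallback.

This raises a question that does not seem to have been asked: *can the choice of nodes change the order of convergence?* It can, and the fallback is the better choice. In the alternating method described below, nodes separated by the $\beta$-th power of the step length guarantee $\omega>1$ in dimension $n\ge2$ exactly when $\beta<1/2$.

We know of no earlier R-order above one for a multi-step BFGS method. For ordinary BFGS with unit steps or Wolfe searches, the bounds of [10,19] have the form $\exp(-ck\ln k)$. Doubly exponential convergence is known with exact line searches [4,18]. Kumada, Marumo and Takeda [12] obtained it by updating along exact extreme eigenvectors of $B_k^{-1}G(x_{k+1})$. Those results have larger or more explicit rates than ours in some respects, but they use more information. The method considered here eventually needs one function and gradient evaluation per iteration. At this cost, Gay [9] proved the local order $2^{1/(2n)}$ for Broyden's nonsymmetric method. Our bound for $\beta=0$ exceeds that value when $n\ge12$.

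The closest earlier idea is due to Powell [16], who obtained quadratic termination with unit steps by omitting every second update; see also [11]. For $\beta<1/2$, a two-step update resembles an omitted one, because its direction is close to that of the preceding update. However, the difference does not vanish on quadratics, and it destroys termination (Theorem 4.3). The order therefore cannot be obtained by perturbing a terminating process. We use instead a potential that follows the eigenvalues of the matrix error on all logarithmic scales at once.

Section 2 describes the method. The lower bound on the order is proved in Sect. 3. Section 4 shows that the threshold and the dependence on $n$ are sharp, and Sect. 5 concludes.

## 2. The Alternating Two-Step Method with Variable Spacing

Interpolate $x_{k-1},x_k,x_{k+1}$, and the corresponding gradients, by quadratic curves with nodes $t_0<t_1<t_2$. Up to a common factor, the derivatives at $t_2$ are
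$$r_k=s_k-\gamma_ks_{k-1},\qquad w_k=y_k-\gamma_ky_{k-1},\qquad \gamma_k=\frac{\delta_k^2}{1+2\delta_k},\tag{2.1}$$
where $\delta_k=(t_2-t_1)/(t_1-t_0)$. We measure a step by $(s^Ty)^{1/2}$ and, for fixed $\beta\ge0$, take
$$\delta_k=\left(\frac{s_k^Ty_k}{s_{k-1}^Ty_{k-1}}\right)^{\beta/2}.\tag{2.2}$$
The value $\beta=0$ gives unit spacing, with $\gamma_k=1/3$. The value $\beta=1$ gives chord-length spacing, and $\beta=1/2$ gives the centripetal spacing of Lee [13]. The scaled update is
$$B_{k+1}=\lambda_k\left(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\right)+\frac{w_kw_k^T}{r_k^Tw_k}.\tag{2.3}$$

**Algorithm 2.1.** *Choose $x_0$, a symmetric positive definite $B_0$, and constants $\beta\ge0$, $\nu_1\in(0,\frac12)$, $\nu_2\in(0,\infty]$. For $k=0,1,\dots$, while $g_k\ne0$:*

1. *Find $\alpha_k>0$ satisfying (1.1), taking $\alpha_k=1$ whenever it is acceptable.*
2. *If $k\ge1$, iteration $k-1$ was a single-step iteration, and $\alpha_k=1$, compute (2.1) and (2.2). Accept the pair, and call $k$ a two-step iteration, if*
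$$r_k^Tw_k\ge\nu_1\big(s_k^Ty_k+\gamma_k^2s_{k-1}^Ty_{k-1}\big).\tag{2.4}$$
*In all other cases $k$ is a single-step iteration, with $\gamma_k=0$, $r_k=s_k$ and $w_k=y_k$.*
3. *Let $b_k=r_k^TB_kr_k/r_k^Tw_k$. Put $\lambda_k=1/b_k$ if $b_k>1+\nu_2$, and $\lambda_k=1$ otherwise. Apply (2.3).*

Apart from the spacing, this differs from Algorithm 3.1 of [3] in three ways. The test (2.4), a relative form of condition (3.2) there, replaces the safeguards of [3]. A two-step update is tried only after a unit step. Finally, the scaling has a threshold $\nu_2>0$, whereas [3] corresponds to $\nu_2=0$. The choice $\nu_2=\infty$ switches scaling off.

The algorithm is affine invariant, so we normalize
$$x^*=0,\qquad G(x^*)=I,$$
and write
$$E_k=I-H_k,\qquad P_k=I-\frac{r_kr_k^T}{\|r_k\|^2},\qquad \xi_k=\frac{\|s_k\|}{\|s_{k-1}\|},\qquad \kappa=1-2\beta .$$
When $\lambda_k=1$, the inverse form of (2.3) is $H_{k+1}=V_k^TH_kV_k+r_kr_k^T/r_k^Tw_k$, with $V_k=I-w_kr_k^T/r_k^Tw_k$. If also $w_k=r_k$, this becomes $E_{k+1}=P_kE_kP_k$.

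We record one identity. Let $H=I-E$ be positive definite, $B=H^{-1}$, $\|u\|=1$, $P=I-uu^T$ and $b=u^TBu$. Then
$$(I-PEP)(B-I)u=b\,PEu+(b-1)u.\tag{2.5}$$
Indeed, $I-PEP=PHP+uu^T$ and $PHPBu=PH(Bu-bu)=b\,PEu$.

## 3. Convergence Analysis

We use the hypotheses of [3].

**Assumption 3.1.** *The function $f$ is twice continuously differentiable, and the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded and convex. There are constants $m,M>0$ such that $mI\preceq G(x)\preceq MI$ on $\Omega$. At the minimizer $x^*$ we have $\|G(x)-G(x^*)\|=O(\|x-x^*\|)$.*

In this section $0\le\beta<1/2$, Assumption 3.1 holds, and the run is infinite. Constants may depend on the run but not on $k$. We write $A\asymp A'$ when $A/A'$ lies between two positive constants.

The first lemma is a routine adaptation of the analysis of Byrd and Nocedal [5], combined with an eigenvalue bound of the type used in [14].

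**Lemma 3.2.** *The iterates converge R-linearly, and $B_k$ and $H_k$ are bounded. For all large $k$ we have $\alpha_k=\lambda_k=1$, and the two kinds of iteration alternate. Along the single-step iterations,*
$$\|(B_k-I)s_k\|=o(\|s_k\|),\qquad \|x_{k+1}\|=o(\|x_k\|),\qquad \xi_{k+1}=o(\gamma_{k+1}).$$

*Proof.* We have $s_k^Ty_k\ge m\|s_k\|^2$ and $\|y_k\|\le M\|s_k\|$. Together with (2.4), these give
$$\|r_k\|\asymp\|w_k\|\asymp(r_k^Tw_k)^{1/2}\asymp\|s_k\|+\gamma_k\|s_{k-1}\|.$$
Since $f(x_k)$ decreases, $\|x_l\|\le C\|x_k\|$ for $l\ge k$. Hence, with $x_{-1}=x_0$,
$$\|y_k-s_k\|\le C\|x_k\|\|s_k\|,\qquad \|w_k-r_k\|\le C\|x_{k-1}\|\|r_k\|.\tag{3.1}$$

Put $\Lambda_k=\max(1,\|B_k\|)$. The bracket in (2.3) is at most $\Lambda_kP_k$, since its quadratic form at $z$ equals $\min_t(z-tr_k)^TB_k(z-tr_k)$. The last term of (2.3) is $I-P_k+O(\|x_{k-1}\|)$. Moreover,
$$\lambda_k\Lambda_k\ge\min\big(1,r_k^Tw_k/\|r_k\|^2\big)\ge(1+C\|x_{k-1}\|)^{-1}.$$
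Therefore $\Lambda_{k+1}\le\lambda_k\Lambda_k(1+C\|x_{k-1}\|)$, and
$$-\sum_{i<k}\ln\lambda_i\le\ln\Lambda_0+C\sum_{i<k}\|x_{i-1}\|.\tag{3.2}$$

Let $\psi(B)=\operatorname{tr}B-\ln\det B>0$, and let $\theta_k$ be the angle between $r_k$ and $B_kr_k$. The matrix $B_{k+1}$ is the BFGS update of $\lambda_kB_k$. The trace and determinant formulas, with $\ln t\le t-1$, give
$$\psi(B_{k+1})\le\psi(B_k)-n\ln\lambda_k+C+\ln\cos^2\theta_k .$$
The iterates are bounded, so (3.2) implies $-\sum_{i<k}\ln\cos^2\theta_i\le Ck$.

At least half of the first $k$ iterations are single-step iterations. Thus at least $k/4$ of them are single-step iterations with $\cos\theta_i$ above a fixed positive number. At these, $\theta_i$ is the angle between $p_i$ and $-g_i$, and (1.1) reduces $f-f(x^*)$ by a fixed factor. This proves R-linear convergence. Now (3.2) is bounded, so $\lambda_k\ne1$ only finitely often.

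Theorem 3.2 of [5] applies to BFGS updates with arbitrary pairs satisfying $r_k^Tw_k>0$ and $\sum\|w_k-r_k\|/\|r_k\|<\infty$. It states that $B_k$ and $H_k$ are bounded and that $\|(B_k-I)r_k\|=o(\|r_k\|)$.

Along single-step iterations we therefore have $x_k+p_k=o(\|x_k\|)$, and Taylor expansion shows that the unit step eventually satisfies (1.1). Two-step iterations have unit steps by definition. After a late single-step iteration $k$, the candidate pair has $\xi_{k+1}\to0$ and $\gamma_{k+1}\asymp\xi_{k+1}^{2\beta}$. Hence $\xi_{k+1}/\gamma_{k+1}\to0$, and (2.4) holds at iteration $k+1$. □

A *cycle* consists of a late single-step iteration $k$ and the two-step iteration $k+1$. For a cycle, put
$$\eta=\|x_k\|,\quad u=\frac{s_k}{\|s_k\|},\quad E'=P_kE_kP_k,\quad v=P_kE_ku,\quad c=\|v\|,\quad a=\frac{\|E'v\|}{c},$$
with $a=0$ if $c=0$. By Lemma 3.2, $c\to0$ and $a$ is bounded. By (3.1),
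$$E_{k+1}=E'+O(\eta),\qquad E_{k+2}=P_{k+1}E'P_{k+1}+O(\eta).\tag{3.3}$$
We call the cycle *slow* if $c^2a\ge\eta$, and *fast* otherwise.

**Lemma 3.3.** *In a fast cycle, $\|x_{k+2}\|\le C\eta^{3/2}$. In a slow cycle, there are vectors $z$ and $e$ such that*
$$\frac{s_{k+2}}{\|s_{k+2}\|}=E_{k+2}z+e,\qquad \|z\|\le\frac2a,\qquad \|e\|\le Cc^\kappa .$$

*Proof.* Let $b=u^TB_ku$, so that $b\to1$. We have $\|s_k\|\asymp\eta$ and $g_{k+1}=(I-B_k)s_k+O(\eta^2)$. By (2.5) and (3.3),
$$s_{k+1}=\|s_k\|\big(bv+(b-1)u+O(\eta)\big).\tag{3.4}$$
Similarly $g_{k+2}=-B_{k+1}E_{k+1}s_{k+1}+O(\eta^2)$. Since $E'u=0$, this gives
$$g_{k+2}=-\|s_k\|B_{k+1}\big(bE'v+O(\eta)\big).\tag{3.5}$$
Thus $\|x_{k+2}\|\le C\eta(ca+\eta)$. In a fast cycle $(ca)^2\le C\eta$, which proves the first claim.

In a slow cycle $\eta=o(c)$, so (3.4) gives $\xi_{k+1}\ge c/2$. Hence $\gamma_{k+1}\ge c^{2\beta}/C$. Also $\|r_{k+1}\|\ge\gamma_{k+1}\|s_k\|/2$ and $E'r_{k+1}=E's_{k+1}$. It follows that
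$$\frac{\|E'r_{k+1}\|}{\|r_{k+1}\|}\le\frac{C(ca+\eta)}{\gamma_{k+1}}\le Cc^\kappa a .$$
By (3.3), both $E_{k+2}-E'$ and $E_{k+2}-E_{k+1}$ are $O(c^\kappa a)$. In particular, $H_{k+2}B_{k+1}=I+O(c^\kappa a)$. Multiplying (3.5) by $-H_{k+2}$ gives
$$\frac{s_{k+2}}{b\|s_k\|}=E'v+O(c^{1+\kappa}a)=E_{k+2}v+O(c^{1+\kappa}a).$$
This vector has norm $ca(1+o(1))$. Dividing by its norm completes the proof. □

For a symmetric matrix $E$ and $\tau>0$, define $D(E,\tau)=|\det(E-\mathrm i\tau I)|$.

**Lemma 3.4.** *Let $\|u\|=1$, $P=I-uu^T$, $v=PEu$ and $F(\tau)=D(PEP,\tau)/D(E,\tau)$. Then:*

(a) $F(\tau)\le1$.

(b) *If $c=\|v\|>0$ and $a=\|PEv\|/c$, then $F(\tau)\le(\tau^2+a^2)/c^2$.*

(c) *If $u=Ez+e$, then $F(\tau)\le\tau\|z\|(1+\|e\|)+\|e\|^2$.*

*Proof.* Put $Q=\tau(E-\mathrm i\tau I)^{-1}$. Then $Q^T=Q$, $\|Q\|\le1$ and $\|QE\|\le\tau$. Cramer's rule gives $F=|u^TQu|$, which proves (a). Part (c) follows from
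$$u^TQu=u^TQEz+z^TEQe+e^TQe.$$
For (b), use the Schur complement formula
$$\frac1{u^T(E-\zeta I)^{-1}u}=u^TEu-\zeta-v^T(PEP-\zeta I)^{-1}v .\tag{3.6}$$
Taking imaginary parts at $\zeta=\mathrm i\tau$ yields $1/F\ge v^T\big((PEP)^2+\tau^2I\big)^{-1}v$. By the Cauchy–Schwarz inequality, the right side is at least $c^2/(a^2+\tau^2)$. □

Part (b) is useful when $a$ is small. Part (c), applied in the next cycle, is useful when $a$ is large. The main theorem balances the two.

**Theorem 3.5.** *Let Assumption 3.1 hold and let $0\le\beta<1/2$. For every symmetric positive definite $B_0$, Algorithm 2.1 converges to $x^*$ with R-order*
$$\omega\ge\left(\tfrac32-\beta\right)^{1/(n+2)} .$$

*Proof.* We may assume that the run is infinite. Put $q=\frac32-\beta=1+\frac\kappa2$.

*The potential.* For $L\ge1$ define
$$\Psi(E,L)=-\int_1^\infty\ln D\big(E,e^{-\min(T,L)}\big)\,\frac{dT}{T^2}.$$
This function is nondecreasing in $L$. Since $D(E,\tau)\ge\tau^n$, it is at most $n(1+\ln L)$. By Lemma 3.4(a), replacing $E$ by $PEP$ does not decrease it.

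The function $t\mapsto\ln|t-\mathrm i\tau|$ has Lipschitz constant at most $1/\tau$. Hence, by Weyl's inequality, a symmetric perturbation of $E$ of size $Ce^{-L}$ changes $\Psi(E,L)$ by at most
$$Cn\int_1^\infty e^{\min(T,L)-L}\,\frac{dT}{T^2},$$
which tends to zero as $L\to\infty$.

Number the cycles $j=0,1,\dots$, and let $k_j$ be the first iteration of cycle $j$. Start late enough that $L_j=-\ln\|x_{k_j}\|$ is increasing and at least one. Let $F_j$ be the function of Lemma 3.4 for $(E_{k_j},u)$ in cycle $j$, and put
$$\Delta_j=-\int_1^\infty\ln F_j\big(e^{-\min(T,L_j)}\big)\,\frac{dT}{T^2}\ \ge0 .$$
The properties above and (3.3) give
$$\Psi(E_{k_{j+1}},L_{j+1})\ge\Psi(E_{k_j},L_j)+\Delta_j-o(1).$$
In the last cycle we use only its first update. Summation then gives
$$\sum_{j\le J}\Delta_j\le n\ln L_J+o(J).\tag{3.7}$$

*Slow cycles.* We use the formula
$$\int_A^\infty\min(T-A,A'-A)\,\frac{dT}{T^2}=\ln\frac{A'}A,\qquad 1\le A\le A' .\tag{3.8}$$
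If $A'\le L$, replacing $T$ by $\min(T,L)$ inside the minimum does not change the integral.

Let cycle $j$ be slow. By Lemmas 3.3 and 3.4, there is a constant $K\ge1$ such that $\ln(K/a)\ge1$ and, for all $\tau>0$,
$$F_j(\tau)\le\frac{2\max(\tau,a)^2}{c^2},\qquad F_{j+1}(\tau)\le K\max\Big(\frac\tau a,\,c^{2\kappa}\Big).$$
Put $\Gamma=\ln(1/c)$ and $A=\ln(K/a)$. Then $\Gamma\to\infty$, and slowness means that $A+2\Gamma-\ln K\le L_j$. The two bounds give
$$-\ln F_j(e^{-T})\ge2\min\big(T-\Gamma-1,\ A-\ln K-\Gamma-1\big),$$
$$-\ln F_{j+1}(e^{-T})\ge\min\big(T-A,\ 2\kappa\Gamma-\ln K\big).$$
Apply (3.8) and write $h=\ln(A/\Gamma)$. We obtain
$$\Delta_j\ge2h-o(1),\qquad \Delta_{j+1}\ge\phi(h)-o(1),\qquad \phi(h)=\ln(1+2\kappa e^{-h}).$$
If $A-\ln K<\Gamma+1$, formula (3.8) does not apply to the first bound. In that case $h\le o(1)$, and the bound follows from $\Delta_j\ge0$.

The function $\phi$ is convex and decreasing. Since $0<\kappa\le1$,
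$$q^3-q=\kappa\big(1+\tfrac\kappa2\big)\big(1+\tfrac\kappa4\big)\le2\kappa ,$$
and so $\phi(\ln q)\ge2\ln q$. Choose $\vartheta\in(0,1)$ with $2\vartheta+(1-\vartheta)\phi'(\ln q)=0$. The convex function $2\vartheta h+(1-\vartheta)\phi(h)$ is then minimized at $h=\ln q$. Hence every slow cycle satisfies
$$\vartheta\Delta_j+(1-\vartheta)\Delta_{j+1}\ge2\ln q-o(1).$$
If $J_s$ of the first $J$ cycles are slow, (3.7) gives
$$2J_s\ln q\le n\ln L_J+o(J).\tag{3.9}$$

*Fast cycles.* By Lemma 3.3, a fast cycle has $L_{j+1}\ge(\frac32-o(1))L_j$. Since $q\le\frac32$,
$$(J-J_s)\ln q\le\ln L_J+o(J).\tag{3.10}$$
Adding (3.9) to twice (3.10) gives
$$2J\ln q\le(n+2)\ln L_J+o(J).$$
Finally, $k_J=2J+O(1)$ and $\|x_{k_J+1}\|\le\|x_{k_J}\|$ for large $J$. The theorem follows. □

## 4. Results for a Quadratic Test Function

We now examine the sharpness of Theorem 3.5 on $f(x)=\frac12\|x\|^2$. All methods use the line search of Algorithm 2.1 and are run without a stopping tolerance. If $\|E_0\|$ is small, induction shows that Algorithm 2.1 accepts every unit step and never scales. Then
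$$x_{k+1}=E_kx_k,\qquad E_{k+1}=P_kE_kP_k,\qquad \|E_{k+1}\|\le\|E_k\| .\tag{4.1}$$

The first result shows that both $\beta<1/2$ and alternation are needed. Its proof is in the spirit of Powell's two-variable calculation for BFGS [17]; that method is included only for comparison.

**Theorem 4.1.** *Let $n=2$ and $f(x)=\frac12\|x\|^2$. Each of the following methods has R-order one for all $(x_0,H_0)$ in a nonempty open set:*

(a) *Algorithm 2.1 with $\beta\ge1/2$;*

(b) *Algorithms 3.1 and 4.1 of [3], and the BFGS method;*

(c) *the unscaled method that uses (2.1) with $\delta_k=1$ at every iteration $k\ge1$.*

*Proof.* Let $\varepsilon>0$ be small. Take $E_0$ definite with $\|E_0\|<\varepsilon$, and let the angle between the lines through $x_0$ and $E_0x_0$ be within $\varepsilon$ of $\pi/3$. Choose $E_0\succ0$ when $\beta=1/2$, and $E_0\prec0$ otherwise. These conditions define a nonempty open set. In case (b) we have $H_k\succeq I$, so the scalings of [3] are inactive. Thus (4.1) holds in all cases.

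Put $\varepsilon_k=\|E_k\|$, and note that $\xi_k=O(\varepsilon_{k-1})$. Let $\varphi_k$ and $\chi_k$ be the directions of $r_k$ and $x_k$ modulo $\pi$, and let $d_k=\varphi_k-\varphi_{k-1}$. For $k\ge1$, the range of $E_k$ is orthogonal to $r_{k-1}$. Hence
$$\chi_{k+1}=\varphi_{k-1}+\tfrac\pi2,\qquad \varepsilon_{k+1}=\varepsilon_k\cos^2d_k,\qquad \|x_{k+2}\|=\varepsilon_{k+1}|\cos d_k|\,\|x_{k+1}\| .\tag{4.2}$$
Our starting data have $\varepsilon_1>0$ and $x_2\ne0$. It suffices to keep $|\cos d_k|$ away from zero, because (4.2) then gives $-\ln\|x_k\|=O(k^2)$. Orient the plane so that $\chi_1-\chi_0=\pi/3+O(\varepsilon)$.

*Case (a) with $\beta>1/2$, and case (b).* The nodes of [3] give
$$\gamma_k=\frac{s_k^TB_ks_k}{(s_k+s_{k-1})^TB_k(s_k+s_{k-1})-s_k^TB_ks_k}=O(\xi_k^2).$$
The fallback to unit spacing is not triggered, since $\delta_k$ is small and $w_k=r_k$. So all these methods satisfy $\gamma_k=O(\xi_k^{1+\sigma})$ for some $\sigma\in(0,1]$, whichever iterations are two-step iterations. Therefore $\varphi_k=\chi_k+O(\varepsilon_{k-1}^\sigma)$, and
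$$d_1=\tfrac\pi3+O(\varepsilon^\sigma),\qquad d_k+d_{k+1}=\tfrac\pi2+O(\varepsilon_k^\sigma).$$
As long as $d_k$ stays near the periodic sequence $\pi/3,\pi/6,\dots$, the numbers $\varepsilon_k$ decrease geometrically. The accumulated error is then $O(\varepsilon^\sigma)$. By induction, $d_k$ stays near that sequence for all $k$.

*Case (c).* Now $\varphi_k=\chi_{k-1}+O(\varepsilon_{k-1})$ for $k\ge1$. Hence
$$d_1=O(\varepsilon),\qquad d_2=\tfrac\pi3+O(\varepsilon),\qquad d_k+d_{k+1}+d_{k+2}=\tfrac\pi2+O(\varepsilon_{k+1}).$$
The same induction keeps $d_k$ near the periodic sequence $0,\pi/3,\pi/6,\dots$.

*Case (a) with $\beta=1/2$.* Let $k$ be a single-step iteration. Suppose that the angle $\psi_k$ between $x_k$ and $x_{k+1}$ is near $\pi/3$; this angle is never obtuse, since $E_k\succeq0$. We have
$$\frac{r_{k+1}}{\|s_{k+1}\|}=\frac{x_k}{\|x_k\|}-\frac{x_{k+1}}{\|x_{k+1}\|}+O(\sqrt\varepsilon).$$
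The left side of (2.4), divided by the bracket on its right side, is near $1/2$. So the pair is accepted.

Measure directions from $x_k$ towards $x_{k+1}$. Up to $O(\sqrt\varepsilon)$, we find $\varphi_k=0$ and $\varphi_{k+1}=\pi/2+\psi_k/2$. By (4.2), $\chi_{k+2}=\pi/2$ and $\chi_{k+3}=\psi_k/2$ to the same accuracy. Thus
$$\psi_{k+2}=\tfrac\pi2-\tfrac12\psi_k+O(\sqrt\varepsilon).$$
This keeps $\psi_k$ within $O(\sqrt\varepsilon)$ of $\pi/3$. Consequently $|\cos d_k|$ stays near $1/2$ or $\sqrt3/2$. □

These runs embed in an invariant plane of $\mathbb R^n$. So for $n\ge2$, Algorithm 2.1 guarantees an R-order above one under Assumption 3.1 if and only if $\beta<1/2$.

To study the dependence on $n$, we use spectral measures, as in the theory of the Lanczos process. For a symmetric $E$ with orthonormal eigenvectors $e_i$ and eigenvalues $t_i$, let
$$\mu[E,z]=\sum_i(e_i^Tz)^2\,[t_i],$$
where $[t]$ is the unit mass at $t$. Let $\mu$ be a positive measure with $N+1$ atoms. Define $\mathcal S\mu$ to have atoms at the $N$ zeros $\theta$ of $\int(t-\theta)^{-1}d\mu(t)$, with weights $\mu(\mathbb R)/\int(t-\theta)^{-2}d\mu(t)$. Multiplying $\mu$ by a constant does not change $\mathcal S\mu$. Comparing poles in (3.6) shows that, for a unit vector $u$,
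$$\mu[PEP,PEu]=\mathcal S\mu[E,u].\tag{4.3}$$

**Lemma 4.2.** *Let $\mu=[t_*]+\sum_{i=1}^N\pi_i[t_i]$ have distinct atoms and positive weights, and put $q_i=\pi_i(t_*-t_i)$. Suppose that each $|q_i|$ is at most $\varepsilon$ times the distance from $t_i$ to the nearest other atom. If $\varepsilon$ is small in terms of $N$, then $\mathcal S\mu$ has atoms $t_i+q_i(1+O(\varepsilon))$, with weights $\pi_i(t_*-t_i)^2(1+O(\varepsilon))$.*

*Proof.* The hypothesis gives $\pi_i\le\varepsilon$, so $\mu(\mathbb R)=1+O(\varepsilon)$. We have
$$(t_*-\theta)\int\frac{d\mu(t)}{t-\theta}=\mu(\mathbb R)-\sum_l\frac{q_l}{\theta-t_l}.$$
For $|\theta-t_i|\le2|q_i|$, the terms with $l\ne i$ are $O(\varepsilon)$. Hence there is a zero $\theta_i=t_i+q_i(1+O(\varepsilon))$. These $N$ zeros are distinct, so there are no others. Differentiating at $\theta_i$ gives
$$(t_*-\theta_i)\int\frac{d\mu(t)}{(t-\theta_i)^2}=\sum_l\frac{q_l}{(\theta_i-t_l)^2}=\frac{1+O(\varepsilon)}{q_i},$$
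because $|q_iq_l|\le\varepsilon^2(t_i-t_l)^2$ for $l\ne i$. This yields the weights. □

**Theorem 4.3.** *Let $n\ge2$ and $0\le\beta<1/2$. Let $\rho>1$ be the unique solution of*
$$\sum_{l=1}^{n-1}\big(\rho^l+(4\beta-1)\rho^{-l}\big)=2(n-1).\tag{4.4}$$
*For $f(x)=\frac12\|x\|^2$, there are starting data, with $H_0$ arbitrarily close to $I$, for which Algorithm 2.1 does not terminate and has R-order*
$$\omega=\sqrt\rho\le\big(1+\sqrt{2-4\beta}\big)^{1/n}.$$

*Proof.* The function $\Phi(t)=e^t+(4\beta-1)e^{-t}$ is increasing and convex for $t\ge0$, and $\Phi(0)<2$. Hence (4.4) has exactly one solution $\rho>1$. Jensen's inequality gives $\Phi(\frac n2\ln\rho)\le2$, which is the stated upper bound.

We derive a recursion for one cycle and show that it is nearly linear in logarithmic coordinates, a device used by Barzilai and Borwein [2]. We then construct an orbit along an eigenvector.

*The exact cycle.* If $\|E_0\|$ is small, then $\xi_{k+1}/\gamma_{k+1}=O(\|E_0\|^\kappa)$. So the two kinds of iteration alternate from the start. Use the notation of Sect. 3 for the cycle beginning at an even $k$. Suppose that
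$$\mu=\mu[E_k,u]\ \propto\ \sum_{i=1}^n\pi_i[t_i],\qquad t_1>\dots>t_{n-1}>t_n=0,\quad \pi_1=1,\quad \pi_i>0 .$$
By (4.3), $\mu'=\mu[E',v]=\mathcal S\mu$. Equations (3.4) and (3.5) now hold without error terms. Thus $r_{k+1}$ is parallel to $u+\varsigma v$, where $\varsigma=b/(b-1-\gamma_{k+1})$, and
$$\mu[E',u+\varsigma v]=[0]+\varsigma^2\mu'.$$

Let $\hat r$ be the unit vector along $u+\varsigma v$, and put $b'=\hat r^TB_{k+1}\hat r$. By (3.5), $x_{k+2}$ is parallel to $B_{k+1}E'\hat r=(B_{k+1}-I)\hat r$. By (2.5), $s_{k+2}$ is then parallel to
$$P_{k+1}E'\hat r+h\hat r,\qquad h=1-1/b'.$$
The measure for the next cycle is therefore
$$\mu^+\ \propto\ h^2[0]+\mu'',\qquad \mu''=\mathcal S\big([0]+\varsigma^2\mu'\big).\tag{4.5}$$
The numbers $b$, $\xi_{k+1}$, $\varsigma$ and $h$ are continuous functions of $\mu$. So (4.5) defines a continuous map $\mu\mapsto\mu^+$.

*Logarithmic coordinates.* Put $\ell_i=-\ln t_i$ for $i<n$, $W_i=-\ln\pi_i$, and $\ell_n=\ell_1+W_n$. The state is
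$$X=(\ell_1,\dots,\ell_{n-1},W_2,\dots,W_n)\in\mathbb R^{2n-2}.$$
Suppose that each of the inequalities
$$0<\ell_1<\dots<\ell_n,\qquad W_i+\ell_1>\ell_i,\qquad W_{i+1}+\ell_{i+1}>W_2+\ell_2\qquad(2\le i\le n-1)\tag{4.6}$$
holds with a sufficiently large margin. The constants below depend only on $n$ and $\beta$.

Lemma 4.2 applies to $\mu$ with $t_*=t_1$. It shows that $\mu'$ has atoms and weights
$$t_i'\asymp e^{-\ell_{i+1}},\qquad \pi_i'\asymp\pi_{i+1}t_1^2\qquad(1\le i\le n-1).$$
Next, $\xi_{k+1}\asymp\|E_ku\|\asymp t_1$, so $|\varsigma|\asymp t_1^{-2\beta}$. The numbers $\varsigma^2\pi_i'\asymp\pi_{i+1}t_1^{2\kappa}$ are small. Hence Lemma 4.2 applies again, with $t_*=0$. The measure $\mu''$ has atoms $\asymp t_i'$ and weights $\asymp\varsigma^2\pi_i'(t_i')^2$. By the last group of inequalities in (4.6),
$$h\asymp\varsigma^2\sum_i\pi_i't_i'\asymp\varsigma^2\pi_1't_1' .$$

Substituting in (4.5), we obtain $X^+=\mathcal AX+e(X)$. Here $e$ is continuous and bounded, and $\mathcal A$ is the linear map
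$$\begin{aligned}\ell_i^+&=\ell_{i+1}, && 1\le i\le n-1,\\ W_i^+&=W_{i+1}-W_2+2(\ell_{i+1}-\ell_2), && 1\le i\le n-1,\\ W_n^+&=W_2+2\kappa\ell_1 .\end{aligned}\tag{4.7}$$
Moreover, $\|x_{k+2}\|/\|x_k\|\asymp\|E'v\|\asymp(\pi_1')^{1/2}t_1'$. Thus
$$\ln\frac{\|x_k\|}{\|x_{k+2}\|}=\ell_1+\ell_2+\tfrac12W_2+O(1).\tag{4.8}$$

*An eigenvector.* Define $Y_0=1$ and
$$Y_i-Y_{i-1}=(\rho^n+4\beta-1)\rho^{-i}-2,\qquad 1\le i\le n-1 .$$
Equation (4.4) says that $Y_{n-1}=1$. The increments decrease strictly, so $Y_i>1$ for $0<i<n-1$.

Let $V$ be the state with $\ell_i=\rho^{i-1}$ and $W_i=\rho^{i-1}Y_{i-1}-1$. Then $\ell_n=\ell_1+W_n$, as required, and $W_2=\rho^n-\rho-2\kappa$. Substitution in (4.7) gives $\mathcal AV=\rho V$.

The first two groups of inequalities in (4.6) hold at $V$ because $\rho>1$ and $Y_i>1$. The third group is the second group evaluated at $\mathcal AV$, so it holds too. Hence there are $s_0,\varepsilon_0>0$ such that the preceding estimates are valid whenever $\|X-sV\|\le\varepsilon_0s$ for some $s\ge s_0$.

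*An exact orbit.* We use the Lyapunov–Perron method. Choose $\rho_1\in(1,\rho)$ that is not the modulus of an eigenvalue of $\mathcal A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues inside and outside the circle of radius $\rho_1$.

For a sequence $(Z_j)_{j\ge0}$ with $\|Z_j\|\le K\rho_1^j$, put $e_j=e(s\rho^jV+Z_j)$ and
$$\tilde Z_j=\sum_{i<j}\mathcal A^{j-1-i}\Pi_-e_i-\sum_{i\ge j}\mathcal A^{j-1-i}\Pi_+e_i .$$
Negative powers are taken on the range of $\Pi_+$. Since $e$ is bounded, we can fix $K$, independently of $s$, so that $\|\tilde Z_j\|\le K\rho_1^j$. All the $e_j$ are defined once $s\ge\max(s_0,K/\varepsilon_0)$.

In the product topology, $Z\mapsto\tilde Z$ is a continuous map of a compact convex set into itself. The Schauder–Tychonoff theorem provides a fixed point, which satisfies $Z_{j+1}=\mathcal AZ_j+e_j$. Hence $X_j=s\rho^jV+Z_j$ is an orbit of (4.5).

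To realize $X_0$, take $E_0=\operatorname{diag}(t_1,\dots,t_n)$ and $x_0=-B_0(\sqrt{\pi_1},\dots,\sqrt{\pi_n})^T$. The norm of $E_0$ tends to zero as $s\to\infty$. By (4.8), the run is infinite and $-\ln\|x_{2j}\|\asymp\rho^j$ for large $j$. Since $\|x_k\|$ decreases, its R-order is $\sqrt\rho$. □

For example, with unit spacing and $n=2$, the constructed run has R-order $(1+\sqrt2)^{1/2}$.

## 5. Conclusion

The spacing of the nodes decides whether the alternating two-step BFGS method is guaranteed to converge doubly exponentially. Let $\omega_n(\beta)$ be the infimum of the R-orders of Algorithm 2.1 over all problems and starting data in dimension $n\ge2$ that satisfy Assumption 3.1. For $0\le\beta<1/2$,
$$\left(\tfrac32-\beta\right)^{1/(n+2)}\le\omega_n(\beta)\le\big(1+\sqrt{2-4\beta}\big)^{1/n}.$$
For $\beta\ge1/2$ there are runs of R-order one. In particular, ordinary BFGS updates and unit-spaced two-step updates can each give R-order one when used alone, whereas their alternation in Algorithm 2.1 cannot.

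The results are asymptotic and concern exact arithmetic; no numerical experiments are reported. We have not determined $\omega_n(\beta)$ exactly. We also do not know whether Theorem 3.5 remains true for the scaling of [3] without a threshold, which may act infinitely often.
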